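# The Minimax Rate of Mixed Optimization for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed optimization, an algorithm may draw $T$ random training examples and compute $K$ full gradients. We determine the minimax expected error in this model, up to absolute constants, for unconstrained least squares in dimension $d$ with bounded features and a minimizer of bounded norm. The result holds when $D=\min\{d,T\}$ exceeds an absolute constant and $1\le K\le D^{1/7}$. For $K\le\log_2\log_2D$ the rate is
$$\frac1T\min\big\{d^{1/(2^K-1)},\,T^{1/2^K}\big\},$$
so successive full gradients reduce the dimension factor to $d,\ d^{1/3},\ d^{1/7},\dots$. After $J$ further full gradients the rate is $\min\{J,\ln D\}/(J^2T)$. In particular, $\log_2\log_2D\pm O(1)$ full gradients are necessary and sufficient for an $O(1/T)$ error. The lower bounds apply to all randomized algorithms, with unrestricted reuse of the examples.

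## 1 Introduction

A basic instance of empirical risk minimization with a smooth loss is least squares,
$$\min_{w\in\mathbb R^d}\ \mathcal G(w):=\frac1n\sum_{i=1}^n g_i(w),\qquad g_i(w)=\tfrac12(\langle x_i,w\rangle-y_i)^2. \tag{1}$$
When $n$ is large, a pass over the data costs far more than reading one example. Mahdavi, Zhang and Jin [1] proposed counting the two operations separately. Their model of *mixed optimization* provides

- a stochastic oracle $\mathcal O_s$, which reveals a uniformly random example, and hence its entire loss function, and
- a full gradient oracle $\mathcal O_f$, which reveals $\nabla\mathcal G(w)$ at a chosen point.

For smooth convex losses they state an $O(1/T)$ rate with $O(T)$ calls to $\mathcal O_s$ and $O(\ln T)$ calls to $\mathcal O_f$. They ask whether the same budget permits a faster rate, such as $O(1/T^2)$.

For least squares with bounded noise, stochastic gradients alone already give $O(d/T)$ [2]. What full gradients can contribute to a $1/T$ rate is therefore the removal of the factor $d$. This leads to our question:

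> *How much of the dependence on the dimension does each full gradient remove, and what can be gained once that dependence is gone?*

We answer both parts with matching upper and lower bounds, summarized in Table 1.

| Calls to $\mathcal O_f$ | Minimax error |
|---|---|
| $K=1$ | $\min\{d,T^{1/2}\}/T$ |
| $K=2$ | $\min\{d^{1/3},T^{1/4}\}/T$ |
| $1\le K\le\log_2\log_2D$ | $\min\{d^{1/(2^K-1)},T^{1/2^K}\}/T$ |
| $K=\lfloor\log_2\log_2D\rfloor+J$, $\ 1\le J\le\ln D$ | $1/(JT)$ |
| $\ln D\le K\le D^{1/7}$ | $\ln D/(K^2T)$ |

*Table 1: Expected error for (1), up to absolute constants, with $T$ calls to $\mathcal O_s$. The features and a minimizer have norm at most one, $n$ is unrestricted, and $D=\min\{d,T\}$ is sufficiently large.*

The main new feature is the exponent $1/(2^K-1)$. Starting from $d/T$ and applying the square-root recursion known from variance reduction [3] would give only $d^{1/2},d^{1/4},\dots$. We improve on this by showing that the sampling error left by an epoch is spread over many directions. A hierarchy of Gaussian regression problems shows that the resulting exponent is optimal.

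The table also answers the question of [1]. If $d\ge T^\alpha$ for a fixed $\alpha>0$, the best error for least squares with $\Theta(\ln T)$ full gradients is $\Theta(1/(T\ln T))$. An $O(1/T^2)$ guarantee that is uniform in the dimension is therefore impossible.

**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm and the main theorem. Sections 5 and 6 prove the upper and lower bounds, and Section 7 lists open questions.

## 2 Related Work

**Variance reduction.** Our epochs use the gradient estimator of [1, 4] and, as in [1], a decreasing regularizer. Accelerated versions of this estimator appear in [5, 6]. The closest upper bound is that of Song, Jiang and Ma [3], whose method reaches $O(1/T)$ with $O(\log\log T)$ full gradients for general smooth convex losses. Their bound does not improve when $d$ is small. Our analysis of an epoch uses the averaging identity of Polyak and Juditsky [7].

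**Preconditioning and sample reuse.** A sampled Hessian can serve as a preconditioner in every iteration; see [8] and its references. Jin, Karmarkar, Sidford and Wang [9] obtain the corresponding trade-off for general smooth strongly convex sums, up to polylogarithmic factors. Given our warm start, the upper bounds in the last two rows of Table 1 use known acceleration and preconditioning techniques.

**Lower bounds.** Woodworth and Srebro [10] count gradient and proximal queries to the components, in high dimension. Their model does not allow a sample to reveal a whole function. Lower bounds for quadratics with exact gradients alone appear in [11, 12, 13]. Section 6.3 adapts the reduction to block Krylov methods of Chewi et al. [14], in the rotation-revealing form that [15] credits to Shamir. The induction in Section 6.2 is in the spirit of pointer chasing [16].

## 3 Preliminaries

An instance of (1) is *admissible* if $\|x_i\|^2\le\beta$ for every $i$ and $\mathcal G$ has a minimizer $w_*$ with $\|w_*\|\le R$. Neither $n$ nor the labels are otherwise restricted. Define
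$$\varepsilon(K,T,d)=\inf_{\text{algorithms}}\ \sup_{\text{admissible instances}}\ \mathbb E\,\mathcal G(\widehat w)-\mathcal G(w_*).$$
The infimum is over randomized algorithms that make at most $K$ calls to $\mathcal O_f$ and $T$ calls to $\mathcal O_s$. Queries and the output $\widehat w$ may lie anywhere in $\mathbb R^d$. Our lower bounds thus also cover algorithms confined to the ball of radius $R$, as in [1].

By rescaling we take $\beta=R=1$ outside the statement of Theorem 1. Write $H=\frac1n\sum_ix_ix_i^\top$ and $\|v\|_A^2=v^\top Av$, so that $\mathcal G(w)-\mathcal G(w_*)=\frac12\|w-w_*\|_H^2$. The letters $c,C$ denote positive absolute constants. We use the following classical fact (cf. [11]).

**Lemma 1.** *Let $\mathcal P_N$ be the set of polynomials $\varphi$ of degree at most $N$ with $\varphi(0)=1$. Some $\varphi_N\in\mathcal P_N$ satisfies $t\varphi_N(t)^2\le(2N+1)^{-2}$ on $[0,1]$. There are also distinct $t_0,\dots,t_N\in(0,1]$ and probability weights $\mu_j$ such that*
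$$\sum_j\mu_jt_j\varphi(t_j)^2\ge(2N+1)^{-2}\qquad\text{for all }\varphi\in\mathcal P_N.$$

*Proof.* With $\mathsf T$ denoting Chebyshev polynomials, take
$$\varphi_N(t)=\frac{(-1)^N\mathsf T_{2N+1}(\sqrt t)}{(2N+1)\sqrt t},\qquad t_j=\cos^2\frac{j\pi}{2N+1}.$$
Lagrange interpolation gives $1=\sum_j\ell_j\varphi(t_j)$ on $\mathcal P_N$, where $\ell_j$ has sign $(-1)^{N-j}$. Substituting $\varphi_N$ shows that the numbers $\mu_j=|\ell_j|/((2N+1)\sqrt{t_j})$ sum to one. Moreover $1\le(2N+1)\sum_j\mu_j\sqrt{t_j}\,|\varphi(t_j)|$, and Cauchy–Schwarz completes the proof. ∎

## 4 The Algorithm and the Main Result

Set
$$D=\min\{d,T\},\qquad \rho_K=\min\{d^{1/(2^K-1)},T^{1/2^K}\},\qquad J=\max\{1,K-\lfloor\log_2\log_2D\rfloor\}.$$
Algorithm 1 runs averaged, variance-reduced SGD on a sequence of ridge problems.

> **Algorithm 1**
>
> Set $\bar w_0=0$. For $k=1,\dots,K$:
>
> 1. Set $m_k=2^{k-1}\lfloor T/2^K\rfloor$, $\ \sigma_k=240\rho_K^{2^{K-k}}$ and $\lambda_k=\sigma_k/m_k$.
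> 2. Obtain $\nabla\mathcal G(\bar w_{k-1})$ from $\mathcal O_f$ and set $w^0=\bar w_{k-1}$.
> 3. For $t=0,\dots,m_k-1$, obtain $g_i$ from $\mathcal O_s$ and set
> $$w^{t+1}=w^t-\tfrac18\big(\nabla\mathcal G(\bar w_{k-1})+\nabla g_i(w^t)-\nabla g_i(\bar w_{k-1})+\lambda_kw^t\big).$$
> 4. Set $\bar w_k=\frac1{m_k}\sum_{t<m_k}w^t$.
>
> Return $\bar w_K$.

The schedule has two purposes. The relation $\sigma_{k-1}\asymp\sigma_k^2$ lets each epoch remove the bias of the previous regularizer. Each epoch also divides the operator norm of the error's second moment by about $\sigma_k$. The dimension is therefore paid for once $\sigma_1\cdots\sigma_K$ reaches $d$, which explains the exponent $1+2+\dots+2^{K-1}=2^K-1$.

**Theorem 1.** *There are absolute constants $c,C,D_*>0$ such that, whenever $D\ge D_*$ and $1\le K\le D^{1/7}$,*
$$c\,\frac{\beta R^2\rho_K}{T}\cdot\frac{\min\{J,\ln D\}}{J^2}\ \le\ \varepsilon(K,T,d)\ \le\ C\,\frac{\beta R^2\rho_K}{T}\cdot\frac{\min\{J,\ln D\}}{J^2}.$$

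We have $D^{1/2^K}\le\rho_K\le D^{1/(2^K-1)}$. Hence, for any fixed $A>0$ and large $D$, the least $K$ that achieves error $A\beta R^2/T$ is $\log_2\log_2D+O_A(1)$.

## 5 Convergence Analysis

The upper bound rests on the following guarantee, proved in Section 5.1.

**Theorem 2.** *For all $K,T,d\ge1$, there is an algorithm within the budget $(K,T)$ whose output satisfies, on every admissible instance,*
$$\mathbb E\|\widehat w-w_*\|_H^2\le C\rho_K/T,\qquad \mathbb E\|\widehat w-w_*\|^2\le9.$$

*Proof of the upper bound in Theorem 1.* If $J\le2$, Theorem 2 suffices. Otherwise apply it with $\lfloor\log_2\log_2D\rfloor+1$ full gradients and $\lfloor T/2\rfloor$ samples. The corresponding value of $\rho$ is at most $4$. We obtain a point $w_0$ whose error $e_0=w_0-w_*$ satisfies
$$\mathbb E\|e_0\|_H^2\le C/T,\qquad\mathbb E\|e_0\|^2\le9.$$
There remain $S=J-1$ full gradients. We give two ways to use them and take the better one.

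*Error $O(1/(JT))$.* We use the coupling of [5, 6]. Start with $z=\bar w=w_0$ and run $S$ epochs of $m=\lfloor T/(2S)\rfloor$ steps. In epoch $s$ let $\tau=\tau_s=2/(s+3)$. A step with sampled feature $x$ is
$$y=\tau z+(1-\tau)\bar w,\quad g=\nabla\mathcal G(\bar w)+xx^\top(y-\bar w),\quad z^+=z-\frac g{3\tau},\quad y^+=y-\frac g3.$$
At the end of the epoch, $\bar w$ becomes the average of the points $y^+$.

Conditionally on the past, $g$ has mean $p=\nabla\mathcal G(y)$ and variance $v\le\|y-\bar w\|_H^2$. Since $\tau\le1/2$,
$$\begin{aligned}
\mathbb E\mathcal G(y^+)&\le\mathcal G(y)-\tfrac13\|p\|^2+\tfrac1{18}(\|p\|^2+v),\\
\mathcal G(y)&\le\tau\mathcal G(w_*)+(1-\tau)\mathcal G(\bar w)+\tau\langle p,z-w_*\rangle-\tfrac14v,\\
\tau\langle p,z-w_*\rangle&=\tfrac32\tau^2\big(\|z-w_*\|^2-\mathbb E\|z^+-w_*\|^2\big)+\tfrac16(\|p\|^2+v).
\end{aligned}$$
When these are combined, the coefficients of $\|p\|^2$ and $v$ are negative. Let $\Delta_s$ be the expected error of $\bar w$ after epoch $s$, and let $Z_s=\mathbb E\|z-w_*\|^2$ at that time. Averaging over the epoch gives
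$$\frac{\Delta_s}{\tau_s^2}+\frac{3Z_s}{2m}\le\frac{1-\tau_s}{\tau_s^2}\Delta_{s-1}+\frac{3Z_{s-1}}{2m}.$$
As $(1-\tau_s)/\tau_s^2\le1/\tau_{s-1}^2$, we obtain $\Delta_S\le CS^{-2}(1/T+1/m)\le C/(JT)$.

*Error $O(\ln D/(J^2T))$.* Let $\widehat H$ be the empirical second moment of $m=\lfloor T/2\rfloor$ fresh features. Put $\lambda=C_1\ln D/m$, $A=H+\lambda I$ and $P=\widehat H+\lambda I$.

We use the intrinsic matrix Bernstein inequality [17, Theorem 7.7.1]. If $Y_j$ are independent, centered and symmetric, with $\|Y_j\|\le b$ and $\sum_j\mathbb EY_j^2\preceq V$, then for $t\ge\|V\|^{1/2}+b/3$,
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jY_j\big)\ge t\Big)\le\dfrac{4\operatorname{tr}V}{\|V\|}\exp\Big(\dfrac{-t^2/2}{\|V\|+bt/3}\Big).$$
Apply it to $Y_j=A^{-1/2}(H-x_jx_j^\top)A^{-1/2}/m$, with $b=1/(\lambda m)$ and $t=1/2$. We may take $V$ to be $bA^{-1}H$ with its top eigenvalue raised to $b$. Since $\operatorname{tr}A^{-1}H\le\min\{d,1/\lambda\}\le D$, a large $C_1$ gives $H\preceq2P$ with probability at least $1-1/D$.

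With $S$ full gradients we can minimize $\mathcal G$ exactly over
$$w_0+\operatorname{span}\{(P^{-1}H)^jP^{-1}\nabla\mathcal G(w_0):0\le j<S-1\}.$$
The errors of these points are $\varphi(P^{-1}H)e_0$ with $\varphi\in\mathcal P_{S-1}$. When $H\preceq2P$, Lemma 1 bounds the best squared $H$-norm by $2\|e_0\|_P^2/(2S-1)^2$. In every case it is at most $\|e_0\|_H^2$. Since $P$ is independent of $e_0$, the expected error is at most
$$\frac C{J^2}\Big(\frac1T+\lambda\Big)+\frac C{DT}\le\frac{C\ln D}{J^2T}.\qquad∎$$

### 5.1 Proof of Theorem 2

We first analyze one epoch. Let $A=H+\lambda I$, and let $w_\lambda=A^{-1}Hw_*$ be the ridge solution.

**Lemma 2.** *Suppose $\lambda\le1$ and $\lambda m\ge64$. An epoch of length $m$ maps $\bar w$ to $w_\lambda+\Gamma(\bar w-w_\lambda)$, where the matrix $\Gamma$ depends only on that epoch's samples. For every fixed vector $e$,*
$$\mathbb E\|\Gamma e\|_A^2\le\frac{30}{\lambda m}\|e\|_A^2,\qquad\mathbb E\,\Gamma\Gamma^\top\preceq\frac8mA^{-1}.\tag{2}$$

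*Proof.* Let $\eta=1/8$. Write $H_t$ for the sampled Hessian, $A_t=H_t+\lambda I$ and $\Xi_t=H_t-H$. Then $\mathbb E\Xi_t^2\preceq H$, $\mathbb EA_t^2\preceq2A$ and $A^2\preceq2A$.

The update gives $w^t-w_\lambda=X_t(\bar w-w_\lambda)$, where $X_0=I$ and, with $Y_t=I-X_t$,
$$X_{t+1}=(I-\eta A)X_t+\eta\Xi_tY_t.$$
Thus $\Gamma=\frac1m\sum_{t<m}X_t$. Summing the recursion yields
$$A\Gamma=\frac{Y_m}{\eta m}+\frac1m\sum_{t<m}\Xi_tY_t,\tag{3}$$
and the terms $\Xi_tY_t$ are martingale differences.

The vectors $v_t=Y_te$ satisfy $v_0=0$ and $v_{t+1}=v_t+\eta(Ae-A_tv_t)$. Using $2\langle v,Ae\rangle\le\|v\|_A^2+\|e\|_A^2$, we get
$$\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2-(\eta-4\eta^2)\mathbb E\|v_t\|_A^2+(\eta+4\eta^2)\|e\|_A^2.$$
Hence $\mathbb E\|v_m\|^2\le\frac3{16}m\|e\|_A^2$ and $\sum_{t<m}\mathbb E\|v_t\|_A^2\le3m\|e\|_A^2$. By (3),
$$\mathbb E\|A\Gamma e\|^2\le2(12+3)\|e\|_A^2/m.$$
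The first claim follows from $A\succeq\lambda I$.

For the second claim, we show by induction that $\mathbb EX_tX_t^\top\preceq I$. This hypothesis implies $\mathbb EY_tY_t^\top\preceq4I$, and so
$$\mathbb EX_{t+1}X_{t+1}^\top\preceq(I-\eta A)^2+4\eta^2H\preceq I-(2\eta-6\eta^2)A\preceq I.$$
Now (3) gives $\mathbb E(A\Gamma)(A\Gamma)^\top\preceq512I/m^2+8H/m\preceq8A/m$. ∎

We turn to Theorem 2. If $T$ is below an absolute constant, return $0$. We may also assume $K\le\lceil\log_2\log_2T\rceil$, because $\rho_K\in[1,2]$ from that value on.

Run Algorithm 1 and write $\rho=\rho_K$. It uses at most $T$ samples. We have $\lambda_1\le960\log_2T/\sqrt T\le1$ and $\lambda_K\le960\rho/T$. The $\lambda_k$ decrease, and
$$\frac{30}{\sigma_k}\lambda_{k-1}=\frac{\lambda_k}4.\tag{4}$$
From now on $A_k=H+\lambda_kI$. With $s_1=-w_{\lambda_1}$ and $s_j=w_{\lambda_{j-1}}-w_{\lambda_j}$,
$$\bar w_K-w_{\lambda_K}=\sum_{j=1}^K\Gamma_K\cdots\Gamma_js_j,$$
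where the $\Gamma_k$ are independent.

For $j\ge2$, diagonalizing $H$ shows that
$$\|s_j\|_{A_j}^2\le\sup_{h\ge0}\frac{h^2(\lambda_{j-1}-\lambda_j)^2}{(h+\lambda_j)(h+\lambda_{j-1})^2}\le\lambda_{j-1}.$$
The first bound in (2), together with (4) and $A_k\preceq A_{k-1}$, gives
$$\mathbb E\|\Gamma_K\cdots\Gamma_js_j\|_{A_K}^2\le4^{-(K-j+1)}\lambda_K.$$

For $j=1$ we have $\|s_1\|\le1$ and $\|s_1\|_{A_1}\le1$. There are two cases.

- If $\rho^{2^K}=T$, the first bound in (2) gives
$$\mathbb E\|\Gamma_K\cdots\Gamma_1s_1\|_{A_K}^2\le\prod_k\frac{30}{\sigma_k}\le\rho^{-(2^K-1)}=\frac\rho T\le\lambda_K.$$
- If $\rho^{2^K-1}=d$, the second bound gives $\mathbb E\Gamma_k\Gamma_k^\top\preceq(8/\sigma_k)I$. The second-moment matrix of $\Gamma_{K-1}\cdots\Gamma_1s_1$ is therefore at most $\rho^{-(2^K-2)}I$, and
$$\mathbb E\|\Gamma_K\cdots\Gamma_1s_1\|_{A_K}^2\le\rho^{-(2^K-2)}\operatorname{tr}\big(A_K\,\mathbb E\Gamma_K\Gamma_K^\top\big)\le\frac{8\rho}{m_K}\le\lambda_K.$$

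Finally, $\|w_{\lambda_K}-w_*\|_{A_K}^2\le\lambda_K$. Minkowski's inequality gives $\mathbb E\|\bar w_K-w_*\|_{A_K}^2\le9\lambda_K$, which implies both claims. ∎

## 6 Lower Bound Analysis

We construct a random instance that, with probability at least $1/2$, is admissible and leaves the algorithm with the claimed error. Some fixed admissible instance then forces half of that error in expectation. On inadmissible inputs the algorithm may be extended arbitrarily.

### 6.1 A hierarchy of regression problems

The solution consists of blocks, each close to a multiple of a Gaussian image of the previous block. Samples reveal a small part of each Gaussian map, and each full gradient lets the algorithm advance by only one block.

Fix integers $L\ge0$, $r\ge M^2$ and $d_0\ge M$, where $M$ is an integer exceeding a large absolute constant. Put $q=4Mr$ and suppose that
$$3d_0q^{2^L-1}\le d,\qquad d_0q^{2^L}\le T.\tag{5}$$
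For $0\le l\le L$ define
$$n_l=\frac{q^{2^{L-l}}}{M2^{L-l+2}},\qquad\pi_l=\frac{2^{l-L}}{MT},\qquad\kappa_l=\frac{8^{l-L}}{MT},$$
and let $d_l=n_ld_{l-1}$ for $l\ge1$. The $n_l$ are integers, with $n_L=r$ and $n_{l-1}=M2^{L-l+1}n_l^2$.

Draw $\theta$ uniformly from the unit sphere of $\mathbb R^{d_0}$. For $l\ge1$, independently draw $V_l\in\mathbb R^{n_ld_l\times d_l}$ with i.i.d. $N(0,1/d_l)$ entries. Let $E_l\in\mathbb R^{n_ld_l\times d_{l-1}}$ consist of $n_l^2$ stacked identity matrices, so that $E_l/n_l$ is an isometry.

The variable is $w=(w_0,\dots,w_L)$ with $w_l\in\mathbb R^{d_l}$. Take $n$ to be a sufficiently large multiple of $2^LMT$. An example of *mass* $\pi$ occupies $n\pi$ fixed positions in the data set. The examples are as follows.

- For $l\ge1$, each row of the linear map $w\mapsto\frac13(V_lw_l-2E_lw_{l-1})$ is a feature of mass $\pi_l$, with label zero.
- For each coordinate $i$ of block $0$, the feature $e_i/3$ has mass $\pi_0n_0$. All its copies except the first have label zero. The first label is chosen so that the average label is $2^{-L-1}\theta_i/3$.

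The total masses $\pi_ln_ld_l$ of the levels decrease by a factor of at least two, so by (5) they sum to at most $1/2$. Also $\sum_ld_l\le2d_L$ and $3d_L\le3d_0q^{2^L-1}\le d$. We fill unused positions and coordinates with zeros.

In the variables $u_l=2^{L-l+1}w_l$, the objective is $\mathcal G=\Phi/72+\text{const}$, where
$$\Phi(u)=\kappa_0n_0\|u_0-\theta\|^2+\sum_{l=1}^L\kappa_l\|V_lu_l-E_lu_{l-1}\|^2.$$
Define $B_l=V_l^\top E_l/n_l$, $z_0=\theta$ and $z_l=B_lz_{l-1}$.

**Lemma 3.** *With probability $1-O(1/M)$, the instance is admissible and $\Phi$ has a unique minimizer $u^*$, which satisfies*
$$\max_l\big|\|z_l\|-1\big|\le\frac CM,\qquad\max_l\|u_l^*-z_l\|\le\frac CM,$$
$$\Phi(u)-\Phi(u^*)\ge\frac{cr}{MT}\|u_L-u_L^*\|^2\quad\text{for all }u.$$

*Proof.* The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$ [18]. The entries of $B_l$ are i.i.d. $N(0,1/d_l)$. Put $\delta_l=2/\sqrt{n_l}$. Except with probability
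$$\sum_{l\ge1}\big(4e^{-d_{l-1}/2}+d_l^2e^{-d_l/2}\big)=O(1/M),$$
all singular values of $B_l$ and $V_l/\sqrt{n_l}$ lie in $[1-\delta_l,1+\delta_l]$, and all rows of $V_l$ have norm at most $2$, for every $l$.

Work on this event. Every feature has norm at most one, and $\Phi$ is strictly convex. Since $\sum_l\delta_l\le4/M$, the estimate for $\|z_l\|$ follows. Products of consecutive $B_l$ have norm at most two, so every sequence $(v_l)$ satisfies
$$\max_l\|v_l\|\le2\|v_0\|+2\sum_{l\ge1}\|v_l-B_lv_{l-1}\|.\tag{6}$$

Dividing the stationarity equation of block $l$ by $\kappa_ln_l$ gives
$$\frac{V_l^\top V_l}{n_l}u_l^*-B_lu_{l-1}^*=\gamma_l\Big(\frac{B_{l+1}^\top u_{l+1}^*}{n_{l+1}}-u_l^*\Big),\qquad\gamma_l=\frac{\kappa_{l+1}n_{l+1}^2}{\kappa_ln_l}=\frac8{M2^{L-l}}.$$
For $l=0$ the left side is $u_0^*-\theta$, and for $l=L$ the right side is zero. With $W=\max_l\|u_l^*\|$, we obtain
$$\|u_0^*-\theta\|\le2\gamma_0W,\qquad\|u_l^*-B_lu_{l-1}^*\|\le(3\delta_l+2\gamma_l)W.$$
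Applying (6) to $u^*-z$ gives $\max_l\|u_l^*-z_l\|\le CW/M$. Hence $W=1+O(1/M)$ and $\|w_*\|^2\le W^2/3\le1$.

For the last claim, let $v=u-u^*$ and
$$Q=\Phi(u)-\Phi(u^*)=\kappa_0n_0\|v_0\|^2+\sum_{l\ge1}\kappa_l\|V_lv_l-E_lv_{l-1}\|^2.$$
Multiplying the $l$-th residual by $V_l^\top/n_l$, whose norm is at most $2/\sqrt{n_l}$, shows that
$$\|v_l-B_lv_{l-1}\|\le2\sqrt{Q/(\kappa_ln_l)}+3\delta_l\|v_l\|.$$
Since $\kappa_{l-1}n_{l-1}\ge4\kappa_ln_l$, inequality (6) gives $\max_l\|v_l\|\le C\sqrt{Q/(\kappa_Lr)}$. ∎

### 6.2 The cost of the first full gradients

We give the algorithm all $T$ samples, with their indices, at the start. We analyze the run in which every sampled label is shown as zero. It agrees with the true run except with probability $Td_0/n\le1/M$.

We also strengthen $\mathcal O_f$. On a query $u$ it returns $\theta$ and, for every $l\ge1$, the vectors
$$V_lu_l\qquad\text{and}\qquad V_l^\top(V_lu_l-E_lu_{l-1}).$$
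These determine $\nabla\Phi(u)$. Let $\mathcal F_t$ be generated by the algorithm's seed, the samples with their indices, and the first $t$ answers.

**Lemma 4.** *If $\Pi$ is an $\mathcal F_L$-measurable orthogonal projection of rank at most $k$, then*
$$\mathbb E\|\Pi z_L\|^2\le C/M+k/d_L.$$

*Proof.* Let $\mathcal F_l^+$ be generated by $\mathcal F_l$ and $V_{l+1},\dots,V_L$. We show by induction that every $\mathcal F_l^+$-measurable projection of rank at most $k$ satisfies
$$\mathbb E\|\Pi z_l\|^2\le b_l+\frac k{d_l},\qquad b_0=0,\quad b_l=b_{l-1}+T\pi_l+\frac l{d_{l-1}}+\frac l{d_l}.\tag{7}$$
This suffices because $b_L\le C/M$. The case $l=0$ holds because $\theta$ is independent of $\mathcal F_0^+$.

Let $l\ge1$ and $y=E_lz_{l-1}/n_l$. Then $z_l=V_l^\top y$ and $\mathbb E\|z_l\|^2=\mathbb E\|y\|^2=1$. Let $\mathcal H\supseteq\mathcal F_l^+$ be generated by $\mathcal F_l$, $\theta$ and all $V_j$ with $j\ne l$. The vector $y$ is $\mathcal H$-measurable.

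The information about $V_l$ in $\mathcal H$ consists of the restriction of $V_l^\top$ to a subspace $\mathcal A$ and the restriction of $V_l$ to a subspace $\mathcal B$. Here $\mathcal B$ is spanned by the blocks $u_l$ of the first $l$ queries. The space $\mathcal A$ is spanned by their residuals $V_lu_l-E_lu_{l-1}$ and by the coordinate vectors of the sampled rows.

Each observation is a linear function of $V_l$ selected using earlier observations. Successive Gaussian conditioning therefore shows that, given $\mathcal H$, the matrix $V_l$ is distributed as a known matrix plus $\Pi_{\mathcal A^\perp}V'\Pi_{\mathcal B^\perp}$, where $V'$ is an independent copy of $V_l$. Thus
$$\operatorname{Cov}(z_l\mid\mathcal H)=\|\Pi_{\mathcal A^\perp}y\|^2\,\Pi_{\mathcal B^\perp}/d_l.$$
Subtracting the expected trace from $\mathbb E\|z_l\|^2=1$ gives $\mathbb E\|\mathbb E[z_l\mid\mathcal H]\|^2\le\mathbb E\|\Pi_{\mathcal A}y\|^2+l/d_l$. Consequently,
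$$\mathbb E\|\Pi z_l\|^2\le\mathbb E\|\Pi_{\mathcal A}y\|^2+(l+k)/d_l.$$

Decompose $\mathcal A=\mathcal A_1\oplus\mathcal A_2$ orthogonally, where $\mathcal A_1$ is spanned by the coordinates of the sampled rows. Each row is sampled with probability at most $T\pi_l$, independently of $y$. Hence $\mathbb E\|\Pi_{\mathcal A_1}y\|^2\le T\pi_l$.

The space $\mathcal A_2$ has dimension at most $l$. It is determined by the sample indices, the first $l$ queries and $V_l$, so it is $\mathcal F_{l-1}^+$-measurable. Let $\Pi'$ project onto $E_l^\top\mathcal A_2$. Since $E_l/n_l$ is an isometry, $\|\Pi_{\mathcal A_2}y\|\le\|\Pi'z_{l-1}\|$. The induction hypothesis gives $\mathbb E\|\Pi_{\mathcal A_2}y\|^2\le b_{l-1}+l/d_{l-1}$, which proves (7). ∎

*Proof of the lower bound in Theorem 1 when $\rho_K$ is large.* Fix $M$ to be a large absolute constant and suppose $\rho_K\ge12M^4$. Take $L=K$, $d_0=M$ and $r=\lfloor\rho_K/(12M^2)\rfloor$. Then $q\le\rho_K/(3M)$, so (5) holds.

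Let $\Pi$ project onto the span of the last block $\widehat u_L$ of the output. Then
$$\|\widehat u_L-z_L\|^2\ge\|z_L\|^2-\|\Pi z_L\|^2.$$
By Lemmas 3 and 4 and Markov's inequality, with probability at least $1/2$ the conclusions of Lemma 3 hold and $\|\widehat u_L-u_L^*\|\ge1/2$. The error is then at least $cr/(MT)\ge c'\rho_K/T$. This suffices, since $\min\{J,\ln D\}\le J^2$. ∎

### 6.3 The cost of the remaining full gradients

It remains to treat $\rho_K=O(1)$. For this it is enough to prove
$$\varepsilon(K,T,d)\ge\frac{ca}{J^2T},\qquad a=\min\{J,\tfrac17\ln D\}.\tag{8}$$
We attach one more block to the hierarchy. The algorithm cannot make progress on it until it has found $z_L$.

**Parameters.** Let $b$ be a large absolute integer. The constants $c,C$ in (9) and Lemma 5 do not depend on $b$, and $D_*$ is chosen after $b$. Set
$$M=b^2J,\qquad r=M^2,\qquad d_0=\lfloor\sqrt D/3\rfloor,\qquad S=bJ.$$
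Let $L$ be the largest integer with $q^{2^L}\le\sqrt D$. Since $q=4b^6J^3$ and $J\le D^{1/7}$, we have $L\ge0$ and $d_0\ge M$, and (5) holds. Maximality of $L$ gives
$$K-L\le J+2+\log_2\log_2q\le S.$$
We may therefore assume that the algorithm makes exactly $L+S$ queries.

Take $t_j,\mu_j$ from Lemma 1 with $N=2S$. Let $\Lambda$ be a diagonal $d_L\times d_L$ matrix in which
$$h_j=\frac{at_j}{4T}\quad\text{has multiplicity}\quad m_j=\big\lceil\mu_jd_L/100+1000(L+S)e^a\big\rceil,$$
and all other entries are zero. This is possible because $\sum_jm_j\le d_L/100+O_b(D^{3/7})\le d_L/50$.

**The additional examples.** Add a block $w'\in\mathbb R^{d_L}$, put $u'=2w'$, and draw independent Haar orthogonal matrices $U,U'$. For each $i$ with $\Lambda_{ii}>0$, include an example of mass $p_i=\lceil n\Lambda_{ii}\rceil/n$, with label zero and feature
$$w\mapsto\tfrac13\sqrt{\Lambda_{ii}/p_i}\,\big(\langle Ue_i,w'\rangle-\langle U'e_i,w_L\rangle\big).$$
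For large $n$ we have $p_i\le2\Lambda_{ii}$. Since $d_L\le T/q$ and $a\le q$, the added mass is below $1/2$. Up to a constant, $72\mathcal G$ becomes
$$\Phi(u)+\|U^\top u'-U'^\top u_L\|_\Lambda^2.$$
A minimizer is $(u^*,UU'^\top u_L^*)$. On the event of Lemma 3, its squared norm in the original variables is at most $W^2(1/3+1/4)\le1$, so the instance is admissible.

Let $\Delta$ be the optimization error of the output. Since $\|\Lambda\|\le a/T\le r/(MT)$, on the same event the triangle inequality gives
$$\|U^\top\widehat u'-U'^\top z_L\|_\Lambda\le C\sqrt\Delta+\frac CM\sqrt{a/T}.\tag{9}$$

**Lemma 5.** *With probability at least $3/4$,*
$$\|U^\top\widehat u'-U'^\top z_L\|_\Lambda\ge\frac cS\sqrt{a/T}.$$

Since $M=bS$, Lemma 5 and (9) prove (8) once $b$ is large. Only the lemma remains to be proved.

*Proof.* Condition on $\theta$, all $V_l$, the seed and the sample indices. Let $\mathcal I$ be the set of coordinates whose additional examples were sampled. The new part of the gradient at a query is determined by $U\xi$ and $U'\xi$, where $\xi=\Lambda(U^\top u'-U'^\top u_L)$.

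*Step 1: revealing the rotations.* Suppose $U$ is known on a proper subspace $\mathcal S$ and is otherwise conditionally Haar. Given a known vector $v$, normalize its component orthogonal to $U\mathcal S$. If this component vanishes, choose a unit vector orthogonal to $U\mathcal S$ by a fixed rule. The image of this unit vector under $U^\top$ is uniform on the sphere of $\mathcal S^\perp$.

Give that image an independent chi-distributed length and add an independent Gaussian component in $\mathcal S$. The result is a standard Gaussian vector $g$, independent of the past, with
$$U^\top v\in\mathcal S+\operatorname{span}(g).\tag{10}$$
After we reveal $g$, and then $U$ on any subspace determined by the past and containing $\mathcal S+\operatorname{span}(g)$, the rest of $U$ is again Haar. The same applies to $U'$.

At query $t$, apply (10) to $(U,u')$ and to $(U',u_L)$, producing $g_{2t-1}$ and $g_{2t}$. Let $\mathcal Z_t$ be the smallest $\Lambda$-invariant subspace containing $g_1,\dots,g_{2t}$ and all $e_i$ with $i\in\mathcal I$. For $0\le t\le L$, reveal both rotations on $\mathcal Z_t$. This determines the samples and the first $t$ answers.

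After query $L$, apply (10) to $(U',z_L)$. We obtain a standard Gaussian $g_0$ and a scalar $\alpha$ with $U'^\top z_L\in\alpha g_0+\mathcal Z_L$. For $t\ge L$, reveal $U$ on
$$\mathcal S_t=\mathcal Z_t+\operatorname{span}\{\Lambda^sg_0:1\le s\le t-L\}$$
and reveal $U'$ on $\mathcal S_t+\operatorname{span}(g_0)$. The vector $\xi$ of query $t+1$ lies in $\mathcal S_{t+1}$, so all answers remain determined. Every subspace used is proper, since its dimension is at most $\operatorname{rank}\Lambda+2(L+S)+1<d_L$.

Apply (10) once more to the output $\widehat u'$. Let $\mathcal Z$ be the smallest $\Lambda$-invariant subspace containing $\mathcal Z_{L+S}$ and this last Gaussian vector. If $\alpha\ne0$, then
$$U'^\top z_L-U^\top\widehat u'\in\alpha\varphi(\Lambda)g_0+\mathcal Z\qquad\text{for some }\varphi\in\mathcal P_S.\tag{11}$$
The Gaussian vectors are mutually independent and independent of $\mathcal I$. Hence $g_0$ is independent of $\mathcal Z$.

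*Step 2: the size of $\alpha$.* We now remove the conditioning. Regard $U,U'$ as part of the seed in Lemma 4, from which the additional examples and their gradients can be computed. The subspace $U'\mathcal Z_L$ is then $\mathcal F_L$-measurable, because the auxiliary randomness in Step 1 does not change $\mathcal Z_L$. Its dimension is at most $d_L/50+2L\le d_L/40$.

Let $\Pi$ project onto this subspace. Lemma 4 gives $\mathbb E\|\Pi z_L\|^2\le1/30$ for large $b$. Also
$$\alpha^2\|g_0\|^2\ge\|z_L\|^2-\|\Pi z_L\|^2.$$
Except with probability $1/10+O(1/M)$, we have $\|\Pi z_L\|^2\le1/3$, $\|z_L\|^2\ge5/6$ and $\|g_0\|^2\le2d_L$. In that case $\alpha^2\ge1/(4d_L)$.

*Step 3: the unsampled coordinates.* Let $N_j$ count the unsampled coordinates with eigenvalue $h_j$. Each is missed with probability at least $(1-2h_j)^T\ge e^{-at_j}$. Therefore
$$\mathbb EN_j\ge\nu_j:=m_je^{-at_j}\ge1000(L+S).$$
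The indicators are negatively correlated, so Chebyshev's inequality gives $\Pr(N_j<\nu_j/2)\le4/\nu_j$.

Let $\chi_j$ be the squared norm of the component of $g_0$ in the $h_j$-eigenspace that is orthogonal to $\mathcal Z$. Given $\mathcal I$ and $\mathcal Z$, it is chi-square with at least $N_j-2(L+S)-1$ degrees of freedom. This number is at least $\nu_j/4$ when $N_j\ge\nu_j/2$. A second use of Chebyshev's inequality yields $\Pr(\chi_j<\nu_j/8)\le36/\nu_j$.

There are $2S+1$ values of $j$, and $a\le2S$. So, except with probability $0.11$,
$$\chi_j\ge\frac{\mu_jd_L}{800}e^{-at_j}\ge\frac{\mu_jd_L}{800}(1-t_j)^{2S}\qquad\text{for all }j.$$

The events of Steps 2 and 3 hold together with probability at least $3/4$. On them, (11) and the invariance of $\mathcal Z$ give
$$\|U^\top\widehat u'-U'^\top z_L\|_\Lambda^2\ge\alpha^2\sum_jh_j\varphi(h_j)^2\chi_j\ge\frac{ca}T\sum_j\mu_jt_j\Big[\varphi\Big(\frac{at_j}{4T}\Big)(1-t_j)^S\Big]^2.$$
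The polynomial in brackets belongs to $\mathcal P_{2S}$. By Lemma 1 the last sum is at least $(4S+1)^{-2}$. This proves Lemma 5 and completes the proof of Theorem 1. ∎

## 7 Conclusions and Open Questions

For large $D=\min\{d,T\}$ and $1\le K\le D^{1/7}$, we have determined the minimax expected error of mixed optimization for unconstrained least squares. The first $\log_2\log_2D$ full gradients remove the dimension factor, with exponent $1/(2^K-1)$ when $T$ is large relative to $d$. Later full gradients improve the error only polynomially in their number.

Three questions remain. Our algorithmic analysis uses the linearity of the gradient, and we do not know the corresponding exponents for logistic regression or under general convex constraints. The range $D^{1/7}<K\le d$ is not covered; at $K=d+1$ the problem can be solved exactly. Finally, for the distributed application suggested in [1], it would be useful to know the rate when each round may evaluate several full gradients in parallel.
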